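\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{A Separation Principle for Infinite Dimensional Linear Systems without Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exponential stabilization by dynamic output feedback for system nodes on Banach spaces, assuming neither admissibility nor well-posedness. We prove that a closed loop governed by a $C_0$-semigroup with a prescribed decay rate exists if and only if the control problem and the estimation problem can each be solved at that rate by a strongly continuous family of linear operators. The controller has in general an internal loop, and it can be given an arbitrary dead time. A stabilizing controller that is itself a well-posed linear system exists if the control and observation operators are admissible, the two problems are solvable with $L^2$ signals, and either the plant is well-posed or the spaces are separable Hilbert spaces. The usual observer-based controller can fail without admissibility: for a hinged Euler--Bernoulli beam, its closed loop is not governed by a $C_0$-semigroup although both subsystems are exponentially stable. The results are applied to this beam and to the multidimensional wave equation with non-collocated Neumann control and velocity observation.
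\end{abstract}

\section{Introduction and definitions}

A linear partial differential equation with control and measurement, in the domain or on its boundary, can usually be written as a \emph{system node} \cite{Staffans2005,Malinen2006}
\begin{align}\label{plant}
\left\{\begin{array}{l}
\dot x(t)=Ax(t)+Bu(t),\\
y(t)=\sC(x(t),u(t)).
\end{array}\right.
\end{align}
The input, state and output spaces $U,X,Y$ are complex Banach spaces. The operator $A$ generates a $C_0$-semigroup $e^{At}$ on $X$ with growth bound $\omega_0(A)$, and we use the same letter for its extension from $X$ to the extrapolation space $X_{-1}^A$. Further, $B\in\cL(U,X_{-1}^A)$ and $\sC\in\cL(\cD,Y)$, where $\cD=\{(x,u)\in X\times U:Ax+Bu\in X\}$ has the graph norm. The observation operator is $Cx=\sC(x,0)$, $x\in D(A)$, and the transfer function is $G(s)u=\sC(R(s,A)Bu,u)$.

The separation principle asserts that (\ref{plant}) can be stabilized from its output once a control problem and an estimation problem have been solved separately. In its usual form, one finds $F$ and $L$ such that $A+BF$ and $A+LC$ are exponentially stable, and applies $F$ to the state of an observer. If $\varepsilon$ is the observer error, the closed loop is formally the coupled system
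\begin{align}\label{classical}
\left\{\begin{array}{l}
\dot x(t)=(A+BF)x(t)-BF\varepsilon(t),\\
\dot\varepsilon(t)=(A+LC)\varepsilon(t).
\end{array}\right.
\end{align}
When $BF$ is unbounded, it is not clear that (\ref{classical}) is governed by a semigroup.

For particular strings and beams this was proved by Riesz basis or multiplier methods in \cite{GuoXu2007,Guo2008,Krstic2008}. Mei \cite[Theorem 2.1]{Mei2019} isolated a general reason: a cascade of two exponentially stable semigroups is an exponentially stable semigroup if the coupling is the product of an admissible control operator and an admissible observation operator. The abstract theories use hypotheses of the same kind. Weiss and Curtain \cite{Weiss1997} treated regular systems and introduced controllers with internal loop. Staffans \cite{Staffans1998,Staffans2005} treated well-posed systems that are \emph{jointly} stabilizable and detectable, which is a compatibility condition between $F$ and $L$. For well-posed systems on Hilbert spaces, linear quadratic theory produces suitable gains from finite cost conditions \cite{Weiss2000,Mikkola2006}. It also gives coprime factorizations for some systems that are not well-posed \cite{Curtain2006}. The closest recent work is that of Fkirine and Paunonen \cite{Fkirine2026} on boundary control systems in Hilbert spaces. They allow certain plants that are not well-posed, with a controller that has an internal loop, but their stability analysis still rests on an admissible cascade \cite[Proposition 2.11]{Fkirine2026}.

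Such hypotheses exclude basic models. Neumann control of the wave equation, for instance, is in general not admissible in the energy space in dimension two or more \cite{Lasiecka1990}. Nor can the hypotheses simply be dropped. Example \ref{beam} gives a beam with standard damping gains for which both subsystems of (\ref{classical}) are exponentially stable, while (\ref{classical}) is not governed by any $C_0$-semigroup.

Our aim is to show that the separation principle nevertheless holds for every system node, with a different controller. Theorem \ref{main} gives a necessary and sufficient condition for stabilization at a prescribed rate. One half of the condition involves only $(A,B)$, and the other only $(C,A)$. When $F$ and $L$ are given, Theorem \ref{twocopy} gives a simpler controller, whose closed loop is a cascade with bounded couplings. As in \cite{Weiss1997,Fkirine2026}, these controllers have an internal loop. Theorem \ref{wellposed} gives a well-posed controller when $B$ and $C$ are admissible, the two conditions hold with $L^2$ signals, and either the plant is well-posed or the spaces are separable Hilbert spaces.

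We now fix the terminology. Admissibility is meant in the $L^2$ sense, as in \cite[Definition 1.1]{Mei2019}. We write $\mathbb C_\alpha=\{s:\re s>\alpha\}$ and $L^2_\alpha=e^{\alpha t}L^2(0,\infty)$. The space $H^1$ consists of the primitives of $L^2$ functions, and $C_+^\infty$ of the smooth functions on $\mathbb R$ that vanish for $t\le0$. For $u\in C^\infty_+$, system (\ref{plant}) has a unique solution $x,y\in C^\infty_+$, given for $\lambda\in\rho(A)$ by
\begin{align}\label{smooth}
x(t)=R(\lambda,A)Bu(t)+\int_0^te^{A(t-r)}R(\lambda,A)B\big(\lambda u(r)-\dot u(r)\big)dr .
\end{align}
The node is \emph{well-posed} if $B$ and $C$ are admissible and the map $u\mapsto y$ is bounded in the norm of $L^2(0,t)$. This map is then bounded on $L^2_\alpha$ for $\alpha>\omega_0(A)$, and its norm bounds $G$ on $\mathbb C_\alpha$; see \cite{Staffans2005}.

We identify a node with the closed subspace of all quadruples (derivative, state, output, input) that satisfy its equations. The following criterion will be used several times.
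\begin{itemize}
\item[(N)] \emph{A closed subspace of quadruples $(\dot\xi,\xi,u,n)$ is a system node with input $n$ and output $u$ if every value of $n$ occurs in it, and its elements with $n=0$ are exactly $(\fA\xi,\xi,\fF\xi,0)$, $\xi\in D(\fA)$, for a generator $\fA$ and a linear map $\fF$.}
\end{itemize}
Indeed, fix $\lambda\in\rho(\fA)$. Subtracting an element with $n=0$, we find for each $n$ a unique element of the form $(\lambda Nn,Nn,N'n,n)$. By the closed graph theorem, $N$ and $N'$ are bounded, and $\fF$ is bounded on $D(\fA)$. The subspace is then described by $\dot\xi=\fA\xi+\fB n$ and $u=\fF(\xi-Nn)+N'n$, where $\fB=(\lambda-\fA)N$.

\begin{definition}\label{SD}
Let $\omega\in\mathbb R$.

(i) The pair $(A,B)$ is $\omega$-stabilizable if there are $\tau>0$ and strongly continuous functions $\Phi:[0,\tau]\to\cL(X)$ and $V:[0,\tau]\to\cL(X,U)$ such that $V(0)=0$, $\|\Phi(\tau)\|<e^{\omega\tau}$ and
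\begin{align}\label{S}
\Phi(t)x=x+A\int_0^t\Phi(r)x\,dr+BV(t)x,\qquad x\in X,\ 0\le t\le\tau.
\end{align}

(ii) The pair $(C,A)$ is $\omega$-detectable if there are $\sigma>0$ and strongly continuous functions $\Psi:[0,\sigma]\to\cL(X)$ and $W:[0,\sigma]\to\cL(Y,X)$ such that $W(0)=0$, $\|\Psi(\sigma)\|<e^{\omega\sigma}$ and
\begin{align}\label{D}
\Psi(t)x=x+\int_0^t\Psi(r)Ax\,dr+W(t)Cx,\qquad x\in D(A),\ 0\le t\le\sigma.
\end{align}

(iii) These properties hold with $L^2$ signals if one can take
$$V(t)x=\int_0^t(\mathcal Vx)(r)dr,\qquad W(t)y=\mathcal W(1_{[0,t]}y)$$
for some $\mathcal V\in\cL(X,L^2(0,\tau;U))$ and $\mathcal W\in\cL(L^2(0,\sigma;Y),X)$.
\end{definition}

In (i), $\Phi(\cdot)x$ is a trajectory of the plant starting at $x$, and $V(\cdot)x$ is the primitive of the control. Condition (ii) is the dual one, with $\Psi(t)x$ in the role of an estimation error. To see that the usual notions are included, suppose that $A_F$ and $A_L$ generate $C_0$-semigroups on $X$ and that
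\begin{align}\label{gains}
\begin{array}{lll}
A_Fx=Ax+BFx, & x\in D(A_F), & F\in\cL(D(A_F),U),\\[1mm]
A_Lx=Ax+LCx, & x\in D(A), & L\in\cL(Y,X_{-1}^{A_L}).
\end{array}
\end{align}
Then (i) holds for $\omega>\omega_0(A_F)$ with $\Phi(t)=e^{A_Ft}$ and $V(t)=F\int_0^te^{A_Fr}dr$. Likewise, (ii) holds for $\omega>\omega_0(A_L)$ with $\Psi(t)=e^{A_Lt}$ and $W(t)=\int_0^te^{A_Lr}L\,dr$.

\begin{definition}\label{controller}
A controller consists of a Banach space $Z$ and a closed subspace $\cK\subset Z\times Z\times U\times Y$. Its equation is $(\dot z,z,u,y)\in\cK$. The closed loop, with state $\xi=(x,z)$ and measurement error $n$, is
\begin{align}\label{loop}
(x,u)\in\cD,\qquad \dot x=Ax+Bu,\qquad \big(\dot z,z,u,\sC(x,u)+n\big)\in\cK.
\end{align}

(i) The controller is $\omega$-stabilizing if the solutions $(\dot\xi,\xi,u,n)$ of (\ref{loop}) form a system node on $X\times Z$, with input $n$ and output $u$, whose generator $\fA$ satisfies $\omega_0(\fA)<\omega$.

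(ii) The controller has dead time $h>0$ if for every $y\in C^\infty_+$ its equation has exactly one solution $z,u\in C^\infty_+$, and $u(t)$ depends only on the restriction of $y$ to $(-\infty,t-h]$.
\end{definition}

The case $\omega=0$ is exponential stabilization. The solutions of (\ref{loop}) always form a closed subspace. The controller is defined by an implicit equation in order to allow internal loops. Property (ii) ensures that it still defines a strictly causal map on smooth signals when it is disconnected from the plant.

\section{Main Results}

We first prove the separation principle in full generality. We then give a simpler controller for given gains, turn to well-posed controllers, and finish with three examples.

\begin{theorem}\label{main}
For every system node (\ref{plant}) on Banach spaces and every $\omega\in\mathbb R$, the following are equivalent.
\begin{itemize}
\item[(a)] There is an $\omega$-stabilizing controller.
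\item[(b)] $(A,B)$ is $\omega$-stabilizable and $(C,A)$ is $\omega$-detectable.
\item[(c)] For every $h>0$ there is an $\omega$-stabilizing controller with dead time $h$.
\end{itemize}
If $X$ is a Hilbert space, the space $Z$ in (c) can be taken to be a Hilbert space.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a), and let $\fA,\fB,\fF$ be the generator, control operator and observation operator of the closed loop. Put $\pi(x,z)=x$, $\iota x=(x,0)$ and
$$\Phi(t)=\Psi(t)=\pi e^{\fA t}\iota,\qquad V(t)=\fF\int_0^te^{\fA r}\iota\,dr,\qquad W(t)=\pi\int_0^te^{\fA r}\fB\,dr.$$
These families are strongly continuous, and $\|\Phi(t)\|<e^{\omega t}$ for large $t$. By (\ref{loop}), $\pi\fA\xi=A\pi\xi+B\fF\xi$ for $\xi\in D(\fA)$. Taking $\xi=\int_0^te^{\fA r}\iota x\,dr$ gives (\ref{S}). For $x\in D(A)$, the quadruple $(\iota Ax,\iota x,0,-Cx)$ solves (\ref{loop}), because $0\in\cK$. Hence $\iota Ax=\fA\iota x-\fB Cx$. Applying $\pi\int_0^te^{\fA r}dr$ gives (\ref{D}), and (b) follows.

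Now assume (b) and fix $h>0$. We prove (c) in five steps.

\emph{Step 1: preparation.} Two solutions $(\Phi_1,V_1)$ and $(\Phi_2,V_2)$ of (\ref{S}), the first defined on $[0,\tau_1]$, can be concatenated by setting
$$\Phi(\tau_1+t)=\Phi_2(t)\Phi_1(\tau_1),\qquad V(\tau_1+t)=V_1(\tau_1)+V_2(t)\Phi_1(\tau_1).$$
Concatenate $(e^{At},0)$ on $[0,h]$ with $k$ copies of the given pair. For large $k$ we have $\|\Phi(\tau)\|^k\|e^{Ah}\|<e^{\omega(h+k\tau)}$. We may therefore assume that $\tau>h$ and $V=0$ on $[0,h]$.

For $\zeta\in L^2(0,\tau;X)$ and $\zeta\in H^1(0,\tau;X)$, respectively, put
$$\Pi\zeta=\int_0^\tau\Phi(r)\zeta(r)dr,\qquad \Lambda\zeta=V(\tau)\zeta(\tau)-\int_0^\tau V(r)\zeta'(r)dr.$$
Integrate by parts in $\Pi\zeta$ and use (\ref{S}). For $\zeta\in H^1$ this gives
\begin{align}
A\Pi\zeta+B\Lambda\zeta&=(\Phi(\tau)-I)\zeta(\tau)-\int_0^\tau(\Phi(r)-I)\zeta'(r)dr\nonumber\\
&=-\Pi\zeta'+\Phi(\tau)\zeta(\tau)-\zeta(0).\label{parts}
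\end{align}
In particular, $\zeta\mapsto(\Pi\zeta,\Lambda\zeta)$ is bounded from $H^1$ to $\cD$.

\emph{Step 2: the controller.} Choose $\kappa>\max\{0,\omega_0(A)-\omega\}$. On the space $Z=L^2(0,\tau;X)\times L^2(0,\sigma;X)$, with state $z=(\zeta,\eta)$, define $\cK$ by
\begin{align}\label{K}
\left\{\begin{array}{ll}
\dot\zeta=-\zeta', & \zeta(0)=\Phi(\tau)\zeta(\tau)+\kappa\eta(0),\\[1mm]
\dot\eta=(\eta-W(\cdot)\nu)'-\kappa\Psi(\cdot)\eta(0),\quad & \eta(\sigma)=\Psi(\sigma)\eta(0),\\[1mm]
u=\Lambda\zeta, & \nu=y-\sC(\Pi\zeta,u).
\end{array}\right.
\end{align}
It is part of the definition that $\zeta$ and $\eta-W(\cdot)\nu$ belong to $H^1$. Thus $\eta$ is continuous, and its boundary values make sense.

The subspace $\cK$ is closed. Indeed, along a convergent sequence in $\cK$ the component $\zeta$ converges in $H^1$. Then $\nu$ converges, and so does $\eta(0)$ by the first boundary condition. Hence $\eta-W(\cdot)\nu$ converges in $H^1$, and all the equations pass to the limit. Moreover, every $n\in Y$ occurs in (\ref{loop}): take $x=0$, $\zeta=0$, $u=0$ and $\eta(r)=W(r)n-(r/\sigma)W(\sigma)n$.

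\emph{Step 3: a change of variables.} Put
$$d=x-\Pi\zeta,\qquad \varepsilon=\Psi(\cdot)d-\eta.$$
The map $(x,\zeta,\eta)\mapsto(\zeta,d,\varepsilon)$ is an isomorphism. If $\zeta\in H^1$ and $u=\Lambda\zeta$, then $(x,u)\in\cD$ is equivalent to $d\in D(A)$. In that case $\nu=Cd+n$ in the closed loop, and (\ref{parts}) turns the plant equation into $\dot d=Ad-\kappa\eta(0)$.

By (\ref{D}), the function $\Psi(\cdot)d-W(\cdot)Cd$ is $C^1$, with derivative $\Psi(\cdot)Ad$. Since
$$\varepsilon+W(\cdot)n=\big(\Psi(\cdot)d-W(\cdot)Cd\big)-\big(\eta-W(\cdot)\nu\big),$$
the condition $\eta-W(\cdot)\nu\in H^1$ is equivalent to $\varepsilon+W(\cdot)n\in H^1$. The terms containing $\kappa$ cancel in $\dot\varepsilon=\Psi(\cdot)\dot d-\dot\eta$. Also $\eta(0)=d-\varepsilon(0)$. It follows that (\ref{loop}) is equivalent to $u=\Lambda\zeta$ together with
\begin{align}\label{cascade}
\left\{\begin{array}{ll}
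\dot\zeta=-\zeta', & \zeta(0)=\Phi(\tau)\zeta(\tau)+\kappa(d-\varepsilon(0)),\\[1mm]
\dot d=(A-\kappa)d+\kappa\varepsilon(0),\quad & d\in D(A),\\[1mm]
\dot\varepsilon=(\varepsilon+W(\cdot)n)', & \varepsilon(\sigma)=\Psi(\sigma)\varepsilon(0).
\end{array}\right.
\end{align}
The operators $B$ and $\sC$ no longer appear.

\emph{Step 4: the semigroup.} For $n=0$, (\ref{cascade}) defines an operator $\fA$. Given $(\zeta_0,d_0,\varepsilon_0)$, define successively
\begin{align*}
&\ell=\varepsilon_0\ \mbox{ on }(0,\sigma),\qquad \ell(t+\sigma)=\Psi(\sigma)\ell(t)\quad(t>0),\\
&d(t)=e^{(A-\kappa)t}d_0+\kappa\int_0^te^{(A-\kappa)(t-r)}\ell(r)dr,\\
&q(-r)=\zeta_0(r)\quad(0<r<\tau),\qquad q(t)=\Phi(\tau)q(t-\tau)+\kappa(d(t)-\ell(t))\quad(t>0).
\end{align*}
Set $\mathrm S(t)(\zeta_0,d_0,\varepsilon_0)=(q(t-\cdot),d(t),\ell(t+\cdot))$. This family is strongly continuous. Choose $\omega'<\omega$ such that
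$$\|\Phi(\tau)\|<e^{\omega'\tau},\qquad \|\Psi(\sigma)\|<e^{\omega'\sigma},\qquad \omega_0(A)-\kappa<\omega'.$$
The delay terms in the two recursions are strict contractions on $L^2_{\omega'}$. Hence the $L^2_{\omega'}$ norms of $\ell$, $d$ and $q$, as well as $\sup_te^{-\omega't}\|d(t)\|$, are bounded by a constant times the norm of the initial state. Thus $\|\mathrm S(t)\|\le Me^{\omega't}$.

For $\re s>\omega'$, the Laplace transform $\hat\xi$ of $\mathrm S(\cdot)\xi_0$ lies in $D(\fA)$ and satisfies $(s-\fA)\hat\xi=\xi_0$. Here the two boundary conditions are the transforms of the two recursions. The operator $s-\fA$ is also injective. Indeed, an element of its kernel has $\varepsilon(r)=e^{sr}\varepsilon(0)$ with $e^{s\sigma}\varepsilon(0)=\Psi(\sigma)\varepsilon(0)$. So $\varepsilon=0$, then $d=0$, and then $\zeta=0$ in the same way as for $\varepsilon$.

An operator whose resolvent is the Laplace transform of a strongly continuous, exponentially bounded family generates that family as a $C_0$-semigroup \cite[Theorem 3.1.7]{Arendt2001}. Hence $\fA$ generates $\mathrm S$. By (N), the controller is $\omega$-stabilizing.

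\emph{Step 5: the dead time.} Let $\mathcal G:u\mapsto y$ and $\mathcal Q:n\mapsto u$ be the input-output maps of the plant and of the closed loop on $C_+^\infty$. Both are causal by (\ref{smooth}). If $n=0$ up to time $t_0$, then so is $\zeta$, and the transport equation gives $\zeta(t)(r)=0$ for $r\ge t-t_0$. Since $\Lambda\zeta$ involves only the restriction of $\zeta$ to $[h,\tau]$, we get $\mathcal Qn=0$ up to time $t_0+h$.

Let $y\in C^\infty_+$. A pair $(z,u)$ in $C^\infty_+$ solves the controller equation if and only if, together with the response $x$ of the plant to $u$, it solves (\ref{loop}) with $n=y-\mathcal Gu$. The solutions therefore correspond one-to-one to those of $u=\mathcal Q(y-\mathcal Gu)$. Because $\mathcal Q$ delays by $h$, this equation has the unique solution
$$u=\sum_{k\ge0}(-\mathcal Q\mathcal G)^k\mathcal Qy.$$
The sum is finite on bounded intervals, and each term depends on $y$ with delay at least $h$. This proves (c).
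\end{proof}

\begin{remark}\rm
Let $\omega_s$ and $\omega_d$ be the infima of the numbers $\omega$ for which $(A,B)$ is $\omega$-stabilizable and $(C,A)$ is $\omega$-detectable. By Theorem \ref{main}, the infimum of the closed-loop growth bounds is $\max\{\omega_s,\omega_d\}$, whatever dead time is imposed. For $n=0$, (\ref{cascade}) is an iterated cascade of the type studied in \cite{Mei2019}, and Step 4 follows the Laplace transform argument used there. Thus every stabilizable plant can be brought into that framework by a suitable controller. Two other ingredients are familiar. Subtracting the output of a model from the measurement underlies the Youla parametrization \cite{Youla1976}, and the repetition of a contracting open-loop control appears, for example, in \cite{Trelat2020}.
\end{remark}

When gains $F$ and $L$ are available and no dead time is required, the transport equations can be replaced by two copies of the plant. One copy produces the control. The other estimates the difference between the plant and the first copy.

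\begin{theorem}\label{twocopy}
Let $A_F$ and $A_L$ be generators satisfying (\ref{gains}), and let $\kappa>0$. Consider the controller on $Z=X\times X$ given by
\begin{align}\label{K2}
\left\{\begin{array}{l}
\dot\zeta=A_F\zeta+\kappa\eta,\qquad \zeta\in D(A_F),\qquad u=F\zeta,\\[1mm]
\dot\eta=(A_L-\kappa)\eta-L\big(y-\sC(\zeta,u)\big).
\end{array}\right.
\end{align}
The closed loop is a system node, and its generator is similar to
\begin{align}\label{matrix}
\left(\begin{array}{ccc}A_F&\kappa&-\kappa\\0&A-\kappa&\kappa\\0&0&A_L\end{array}\right)
\quad\mbox{on }D(A_F)\times D(A)\times D(A_L).
\end{align}
Its growth bound is $\max\{\omega_0(A_F),\,\omega_0(A)-\kappa,\,\omega_0(A_L)\}$.
\end{theorem}

\begin{proof}
By (\ref{gains}), the map $\zeta\mapsto(\zeta,F\zeta)$ is bounded from $D(A_F)$ to $\cD$. Hence (\ref{K2}) defines a closed subspace. Every $n$ occurs in (\ref{loop}): take $x=\zeta=0$ and $\eta=-R(\lambda,A_L)Ln$.

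Let $n=0$, and put $d=x-\zeta$ and $\varepsilon=d-\eta$. The condition $(x,F\zeta)\in\cD$ means that $d\in D(A)$. Then $\dot d=Ad-\kappa\eta$ and $y-\sC(\zeta,u)=Cd$. Since $LCd=A_Ld-Ad$, the second equation of (\ref{K2}) reads $\dot\eta=\dot d-A_L\varepsilon$. This says that $\varepsilon\in D(A_L)$ and $\dot\varepsilon=A_L\varepsilon$. In the variables $(\zeta,d,\varepsilon)$ we have obtained (\ref{matrix}).

The operator (\ref{matrix}) is a bounded perturbation of a diagonal generator, so (N) applies. Its semigroup is triangular, and the entries above the diagonal are linear combinations of convolutions of the diagonal entries. This gives the growth bound.
\end{proof}

Next we ask when the controller can be an ordinary well-posed system. For plants that are not well-posed we need the following lemma. For scalar $G$, a result of this kind can be obtained from a coprime factorization and Treil's theorem \cite{Treil1992}. The construction below is explicit and works for operator-valued $G$.

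\begin{lemma}\label{nehari}
Let $U,X,Y$ be separable Hilbert spaces, let $B$ and $C$ be admissible, and let $\beta>\omega_0(A)$. There is a bounded analytic function $Q_0:\mathbb C_\beta\to\cL(Y,U)$ such that $I+GQ_0$ is invertible on $\mathbb C_\beta$, and both $(I+GQ_0)^{-1}$ and $(I+GQ_0)^{-1}G$ are bounded there.
\end{lemma}

\begin{proof}
After a shift we may take $\beta=0$. Put $s=(1-w)/(1+w)$ for $|w|<1$, and let $T=(I+A)R(1,A)$, $B_1=R(1,A)B$ and $C_1=CR(1,A)$. Then
$$CR(s,A)=(1+w)C_1(I-wT)^{-1},\qquad G(s)=G(1)+2wC_1(I-wT)^{-1}B_1.$$
By admissibility and exponential stability, $x\mapsto CR(\cdot,A)x$ is bounded into the Hardy space $H^2(\mathbb C_0;Y)$. By the first formula, this means that $x\mapsto(C_1T^kx)_{k\ge0}$ is bounded into $\ell^2$. By duality, so is $x\mapsto(B_1^*T^{*k}x)_{k\ge0}$. If $G_k$ are the Taylor coefficients of $G$ in $w$, the Hankel matrix $(G_{j+k+1})=(2C_1T^jT^kB_1)$ is therefore bounded.

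By the Nehari--Page theorem \cite{Page1970}, there is a bounded $\cL(U,Y)$-valued function on the unit circle whose $k$th Fourier coefficient is $G_k$ for all $k\ge1$. Its Poisson extension has the form $G+\widetilde G^*$ with $\widetilde G$ analytic. Thus $\|G(s)+\widetilde G(s)^*\|\le M$ on $\mathbb C_0$ for some $M>0$. On $U\times Y$ put
$$\mathbb G(s)=\frac1M\left(\begin{array}{cc}0&\widetilde G(s)\\G(s)&0\end{array}\right).$$
Then $\|\mathbb G+\mathbb G^*\|\le1$, so the numerical range of $\mathbb G(s)$ lies in the strip $|\re\lambda|\le1/2$.

Let $\varphi(\lambda)=\sqrt{1-\lambda^2}$, with the principal branch, and let $\psi(\lambda)=-\lambda/(1+\varphi(\lambda))$. Both are analytic for $|\re\lambda|<1$, and $1+\lambda\psi=\varphi$. For $|\re\lambda|\le1/2$ we have $\re\varphi>0$ and $|\varphi|^2\ge\frac34+(\operatorname{Im}\lambda)^2$. Hence $\psi$, $1/\varphi$ and $\lambda/\varphi$ are bounded there. The Crouzeix--Palencia theorem \cite{Crouzeix2017} states that $\|f(\mathbb G)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range. These three functions of $\mathbb G(s)$ are therefore bounded uniformly in $s$. They are analytic in $s$ by the Riesz--Dunford formula.

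Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $\mathbb G$. So even functions of $\mathbb G$ are block diagonal, and odd functions are off-diagonal. With $Q_0=M^{-1}\psi(\mathbb G)_{12}$ we obtain
$$I+GQ_0=\varphi(\mathbb G)_{22},\qquad (I+GQ_0)^{-1}=\big(\varphi(\mathbb G)^{-1}\big)_{22},\qquad (I+GQ_0)^{-1}G=M\big(\varphi(\mathbb G)^{-1}\mathbb G\big)_{21},$$
and the lemma follows.
\end{proof}

\begin{theorem}\label{wellposed}
Assume that $B$ and $C$ are admissible, and that $(A,B)$ is $\omega$-stabilizable and $(C,A)$ is $\omega$-detectable with $L^2$ signals. Assume also one of the following:
\begin{itemize}
\item[(i)] the plant is well-posed;
\item[(ii)] $U$, $X$ and $Y$ are separable Hilbert spaces.
\end{itemize}
Then there is an $\omega$-stabilizing controller which is a well-posed system node with input $y$ and output $u$. In case (i) it can be given any dead time.
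\end{theorem}

\begin{proof}
\emph{Step 1: the controller.} The concatenation in the proof of Theorem \ref{main} preserves $L^2$ signals. In case (i) we use (\ref{K}) unchanged.

In case (ii), take $\beta$ and $Q_0$ from Lemma \ref{nehari}, and choose $\mu>\max\{0,\beta-\omega\}$. The function $Q_0(\cdot+\mu)$ is bounded and analytic on $\mathbb C_{\beta-\mu}$. By the shift realization \cite{Salamon1989,Staffans2005}, it is the transfer function of a well-posed node $\Sigma_0$ on a Hilbert space, with growth bound at most $\beta-\mu<\omega$. Add to (\ref{K}) the system $\Sigma_0$, with input $\nu$ and output $v$, and a state $m\in X$ with
$$\dot m=(A-\kappa)m+Bv.$$
Replace the first boundary condition and the last line of (\ref{K}) by
$$\zeta(0)=\Phi(\tau)\zeta(\tau)+\kappa(\eta(0)+m),\qquad u=\Lambda\zeta+v,\qquad \nu=y-\sC(\Pi\zeta+m,u).$$
The resulting subspace $\cK$ is closed for the same reasons as before.

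Put $d=x-\Pi\zeta-m$ and $\varepsilon=\Psi(\cdot)d-\eta$. By (\ref{parts}) we again have $\dot d=Ad-\kappa\eta(0)$ and $\nu=Cd+n$. So the equations for $d$ and $\varepsilon$ in (\ref{cascade}) remain valid. The closed loop is thus a series connection, in the order $\varepsilon$, $d$, $\Sigma_0$, $m$, $\zeta$. The input of $\Sigma_0$ is $Cd+n$, and the boundary input of $\zeta$ is $p=\kappa(d-\varepsilon(0)+m)$. In case (i) the same is true with $\Sigma_0$, $v$ and $m$ omitted.

\emph{Step 2: the closed loop is well-posed from $n$ to $u$.} Each stage is a system node with growth bound less than $\omega$; for $\varepsilon$ and $\zeta$ this follows from (N). The stage $d$, with outputs $d$ and $Cd$, is well-posed because $C$ is admissible. The stage $m$, with output $m$, is well-posed because $B$ is admissible.

Consider the stage $\varepsilon$, with output $\varepsilon(0)$. Its observation operator is admissible by the formula for $\ell$ in the proof of Theorem \ref{main}. For $n\in C_+^\infty$ put
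$$\varepsilon^\flat(t,r)=\mathcal W\big(1_{[r,\sigma]}\,n(t+r-\cdot)\big).$$
Then $\varepsilon^\flat(t,r)+W(r)n(t)=\mathcal W\big(n(t-(\cdot-r)_+)\big)$, and the $r$-derivative of this function is $\partial_t\varepsilon^\flat$. Also $\varepsilon^\flat(t,\sigma)=0$. The solution with zero initial state is therefore
$$\varepsilon(t)(r)=\varepsilon^\flat(t,r)+\Psi(\sigma)\ell(t+r-\sigma),\quad\mbox{where}\quad \ell(t)=\varepsilon^\flat(t,0)+\Psi(\sigma)\ell(t-\sigma)$$
and $\ell=0$ for $t\le0$. Since $\|\varepsilon^\flat(t,r)\|\le\|\mathcal W\|\|n\|_{L^2(0,t)}$, this stage is well-posed. Its transfer function is
\begin{align}\label{E}
n\mapsto\big(I-e^{-s\sigma}\Psi(\sigma)\big)^{-1}\mathcal W(e^{-s\,\cdot}n).
\end{align}

For the stage $\zeta$ we have $\zeta(t)=q(t-\cdot)$ with $q(t)=\Phi(\tau)q(t-\tau)+p(t)$. Extend $\mathcal Vx$ by zero outside $(0,\tau)$. For $q\in H^1(\mathbb R;X)$ with compact support,
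$$\Lambda\big(q(t-\cdot)\big)=\int_{\mathbb R}(\mathcal Vq(r))(t-r)\,dr,$$
where the right side is a Bochner integral with values in $L^2(\mathbb R;U)$. This is an integration by parts when $q$ is a scalar function times a fixed vector, and the general case follows by density. Hence $\|\Lambda\zeta\|_{L^2(0,t)}\le\|\mathcal V\|\|q\|_{L^1(-\tau,t)}$, and this stage is well-posed too.

A series connection of well-posed nodes is a well-posed node \cite[Chapter 7]{Staffans2005}; that it is described by the same equations is seen by taking Laplace transforms. Its growth bound is less than $\omega$, by repeated application of \cite[Theorem 2.1]{Mei2019} to the semigroups multiplied by $e^{-\omega t}$. Thus $\cK$ is $\omega$-stabilizing, and the closed loop is well-posed. Let $\fA,\fB,\fF$ be its operators and $Q$ its transfer function.

\emph{Step 3: inversion of $I+GQ$.} We claim that, for large $\alpha$, the inverse $S=(I+GQ)^{-1}$ exists on $\mathbb C_\alpha$, and $S$ and $SG$ are transfer functions of bounded operators on $L^2_\alpha$.

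In case (i), the norm of $\mathcal G$ on $L^2_\alpha$ stays bounded as $\alpha\to\infty$. The norm of $\mathcal Q$ is $O(e^{-\alpha h})$ because of the delay. The claim follows from the Neumann series.

In case (ii), let $\re s\to\infty$. The norms of (\ref{E}), of $R(s,A)B$ and of $CR(s,A)$ tend to zero, uniformly in $\operatorname{Im}s$. So do the norms of the transfer functions from $n$ to $d$, $Cd$, $m$, $p$ and $\Lambda\zeta$. Hence $Q(s)-Q_0(s+\mu)\to0$. By Cauchy's estimate, also $Q(s)-Q_0(s)\to0$ uniformly. Now
$$I+GQ=(I+GQ_0)\big[I+(I+GQ_0)^{-1}G(Q-Q_0)\big],$$
so Lemma \ref{nehari} shows that $S$ and $SG$ are bounded and analytic on some $\mathbb C_\alpha$. The claim follows from the Paley--Wiener theorem.

\emph{Step 4: the controller is well-posed.} Take such an $\alpha>\max\{\omega,\omega_0(A)\}$. For $s\in\mathbb C_\alpha$, $z_*\in Z$ and $y\in Y$, consider the equation
\begin{align}\label{stat}
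(sz-z_*,z,u,y)\in\cK.
\end{align}
On adjoining $x=R(s,A)Bu$ and $n=y-G(s)u$, it becomes (\ref{loop}) with $\dot\xi=s\xi-\xi_*$, where $\xi_*=(0,z_*)$. Hence (\ref{stat}) has exactly one solution $(z,u)$, given by
\begin{align}\label{sol}
\left\{\begin{array}{l}
n=S(s)y-S(s)G(s)\fF R(s,\fA)\xi_*,\\[1mm]
(x,z)=R(s,\fA)(\xi_*+\fB n),\qquad u=\fF R(s,\fA)\xi_*+Q(s)n.
\end{array}\right.
\end{align}

Let $y=0$. By Step 3 and the admissibility of $\fF$, the function $n$ in (\ref{sol}) is the Laplace transform of an element of $L^2_\alpha$ with norm at most $c\|z_*\|$. Since $\fB$ is admissible, $z$ is the Laplace transform of $T_c(t)z_*$, where $T_c$ is strongly continuous and exponentially bounded, with $T_c(0)=I$.

If $(z_*,0,u,0)\in\cK$, then the solution $z$ of (\ref{stat}) with $y=0$ vanishes for all $s$. So $z_*=T_c(0)z_*=0$, and then $u=0$ by uniqueness. The elements of $\cK$ with $y=0$ therefore have the form $(A_cz,z,C_cz,0)$ for linear operators $A_c$ and $C_c$. The resolvent of $A_c$ is the Laplace transform of $T_c$, so $A_c$ generates $T_c$. Every $y$ occurs in $\cK$ by (\ref{sol}). By (N), $\cK$ is a system node.

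Finally, the Laplace transforms of its trajectories satisfy (\ref{sol}), with $y$ replaced by the transform of the input. By Step 3, $\|n\|_{L^2_\alpha}\le c(\|z_*\|+\|y\|_{L^2_\alpha})$. Step 2 then bounds $\|z(t)\|$ and $\|u\|_{L^2(0,t)}$ by a multiple of the same quantity. Hence $\cK$ is well-posed.
\end{proof}

\begin{remark}\rm
On Hilbert spaces with admissible $B$ and $C$, Definition \ref{SD}(iii) holds for $\omega=0$ if the plant is optimizable and estimatable in the sense of \cite{Weiss2000}. One takes the optimal trajectories for $(A,B)$ and the adjoints of those for $(A^*,C^*)$. For well-posed plants on Hilbert spaces, stabilization under these conditions belongs to the known theory recalled in Section 1. Case (i) covers Banach spaces without a joint condition, and case (ii) allows $G$ to be unbounded on every half-plane.

For the general plants of Theorems \ref{main} and \ref{twocopy}, we do not claim that the controller generates a semigroup when it is disconnected. Whether this can always be arranged is left open. All the controllers use an exact model of the plant, and no robustness with respect to unbounded model errors is asserted.
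\end{remark}

For reversible plants, Russell's construction of controls from a stabilizing feedback \cite{Russell1978} can be combined with Theorem \ref{main}.

\begin{corollary}\label{reversible}
Suppose that there is a linear isometry $J$ of $X$ with $J^2=I$, $JD(A)=D(A)$, $JA=-AJ$, $JB=-B$ and $CJ=-C$. If $(A,B)$ is $0$-stabilizable and $(C,A)$ is $0$-detectable, then for all $\omega\in\mathbb R$ and $h>0$ there is an $\omega$-stabilizing controller with dead time $h$.
\end{corollary}

\begin{proof}
The relation $JA=-AJ$ shows that $J$ extends to $X_{-1}^A$, so $JB$ is defined. The operators $M_1=J\Phi(\tau)$ and $M_2=\Psi(\sigma)J$ have norm less than one. Put
\begin{align*}
\widetilde\Phi(t)&=\big[\Phi(t)-J\Phi(\tau-t)M_1\big](I-M_1^2)^{-1},\\
\widetilde V(t)&=\big[V(t)-(V(\tau)-V(\tau-t))M_1\big](I-M_1^2)^{-1},\\
\widetilde\Psi(t)&=(I-M_2^2)^{-1}\big[\Psi(t)-M_2\Psi(\sigma-t)J\big],\\
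\widetilde W(t)&=(I-M_2^2)^{-1}\big[W(t)-M_2(W(\sigma)-W(\sigma-t))\big].
\end{align*}
By the relations for $J$, these families satisfy (\ref{S}) and (\ref{D}). Since $\widetilde\Phi(\tau)=0$ and $\widetilde\Psi(\sigma)=0$, Theorem \ref{main} applies for every $\omega$.
\end{proof}

The first example treats a general class of vibrating systems. The other two are special cases of it.

\begin{example}\label{second}\rm
Let $P$ be a positive, boundedly invertible self-adjoint operator on a Hilbert space $H$, and let $H_{1/2}=D(P^{1/2})$ have the norm $\|P^{1/2}\cdot\|$. Let $U$ and $Y$ be Hilbert spaces, and let $\gamma_0\in\cL(H_{1/2},U)$ and $\gamma_1\in\cL(H_{1/2},Y)$ be arbitrary. Adjoints are taken with pivot space $H$. Then
\begin{align}\label{so}
\ddot w+Pw=\gamma_0^*u,\qquad y=\gamma_1\dot w
\end{align}
is a system node on $X=H_{1/2}\times H$, with $A(f,g)=(g,-Pf)$ skew-adjoint, $Bu=(0,\gamma_0^*u)$ and $\sC((f,g),u)=\gamma_1g$. For $a,b>0$, the damped equations
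\begin{align}\label{damped}
\ddot w+Pw+a\gamma_0^*\gamma_0\dot w=0,\qquad \ddot w+Pw+b\gamma_1^*\gamma_1\dot w=0
\end{align}
define generators $A_F$ and $A_L$ of contraction semigroups, by the Lax--Milgram and Lumer--Phillips theorems.

The first line of (\ref{gains}) holds with $F(f,g)=-a\gamma_0g$. Put $Ey=(bP^{-1}\gamma_1^*y,0)\in X$. For $x\in D(A)$ we have $x-ECx\in D(A_L)$ and $A_L(x-ECx)=Ax$. So the second line holds with $L=A_LE$. The controller (\ref{K2}) becomes
\begin{align}\label{K3}
\left\{\begin{array}{ll}
\dot\zeta_1=\zeta_2+\kappa\eta_1,\quad & \dot\zeta_2=-P\zeta_1+\gamma_0^*u+\kappa\eta_2,\qquad u=-a\gamma_0\zeta_2,\\[1mm]
\dot\eta_1=\eta_2-\kappa\eta_1, & \dot\eta_2=-P\eta_1+b\gamma_1^*\big(y-\gamma_1(\zeta_2+\eta_2)\big)-\kappa\eta_2.
\end{array}\right.
\end{align}
\emph{If both equations in (\ref{damped}) are exponentially stable, then (\ref{K3}) stabilizes (\ref{so}) exponentially for every $\kappa>0$.} This is Theorem \ref{twocopy}. Under the same hypothesis, Corollary \ref{reversible} with $J(f,g)=(f,-g)$ gives controllers with any decay rate and any dead time.
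\end{example}

\begin{example}\label{beam}\rm
Consider a hinged beam with a bending moment applied at one end and the angular velocity measured at the other:
\begin{align}\label{b1}
\left\{\begin{array}{l}
w_{tt}+w_{xxxx}=0,\quad 0<x<1,\qquad w(0,t)=w(1,t)=0,\\
w_{xx}(0,t)=-u(t),\qquad w_{xx}(1,t)=0,\qquad y(t)=w_{xt}(1,t).
\end{array}\right.
\end{align}
This is (\ref{so}) with $H=L^2(0,1)$, $H_{1/2}=H^2\cap H^1_0$ normed by $\|f''\|$, and $\gamma_jf=f'(j)$. The usual observer-based controller with damping gains $a,b>0$ is
\begin{align}\label{b2}
\left\{\begin{array}{l}
\widehat w_{tt}+\widehat w_{xxxx}=0,\qquad \widehat w(0,t)=\widehat w(1,t)=0,\qquad \widehat w_{xx}(0,t)=-u(t),\\
\widehat w_{xx}(1,t)=b\big(y(t)-\widehat w_{xt}(1,t)\big),\qquad u(t)=-a\widehat w_{xt}(0,t).
\end{array}\right.
\end{align}
\emph{For all $a,b>0$, both $A_F$ and $A_L$ are exponentially stable, but the closed loop (\ref{b1})--(\ref{b2}) is not governed by a $C_0$-semigroup on $X\times X$.}

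For the first assertion it suffices, by reflection, to treat $A_F$. Its boundary conditions include $f''(0)=ag'(0)$, and
$$\re\langle A_F(f,g),(f,g)\rangle=-a|g'(0)|^2.$$
The resolvent is compact. There are no imaginary eigenvalues, since $P$ is invertible and no mode $\sin j\pi x$ has zero slope at $0$. If exponential stability failed, the Gearhart--Pr\"uss theorem would give unit vectors $(f,g)\in D(A_F)$ and real $\lambda$ with $|\lambda|\to\infty$ such that
$$r_1=i\lambda f-g\to0\ \mbox{ in }H^2,\qquad r_2=i\lambda g+f^{(4)}\to0\ \mbox{ in }L^2.$$
Then $g'(0)\to0$, hence $f''(0)\to0$ and $\lambda f'(0)\to0$. Also $\|f\|_{H^4}=O(|\lambda|)$, so $f'''(0)=O(|\lambda|)$. Multiplying $f^{(4)}-\lambda^2f=r_2+i\lambda r_1$ by $(1-x)\overline{f'}$ gives
$$3\|f''\|^2+\lambda^2\|f\|^2=|f''(0)|^2-2\re\big[(f'''(0)+f''(0))\overline{f'(0)}\big]-2\re\int_0^1(r_2+i\lambda r_1)(1-x)\overline{f'}dx.$$
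The right side tends to zero. For the term with $r_1$, integrate by parts and use that $\lambda f$ is bounded in $L^2$. This contradicts $\|(f,g)\|=1$.

For the second assertion, let $\re s>0$ and write $R=R(s,A)$ and $B_j=(0,\gamma_j^*)^T$. If $s=ik^2$, the solution of $(s^2+P)f=\gamma_1^*1$ is
$$f(x)=\frac1{2k^2}\Big(\frac{\sinh kx}{\sinh k}-\frac{\sin kx}{\sin k}\Big).$$
The transfer functions from a moment at $x=1$ to the angular velocities at $x=1$ and at $x=0$ are therefore
$$g_1(s)=\frac{ik}2(\coth k-\cot k),\qquad g_0(s)=\frac{ik}2\Big(\frac1{\sinh k}-\frac1{\sin k}\Big).$$
By reflection, $g_1$ is also the collocated transfer function at $x=0$. The energy identity and the eigenfunction expansion of $A$ give
\begin{align}\label{norms}
\|RB_0\|^2=\|RB_1\|^2=\|CR\|^2=\frac{\re g_1(s)}{\re s}.
\end{align}

Consider the resolvent equation of the closed loop, with right side $\mathbf w_0\in X$ for the beam and $0$ for the observer. Let $v$ be the moment applied to the observer at $x=1$. The two states are $\mathbf w=R\mathbf w_0+RB_0u$ and $\widehat{\mathbf w}=RB_0u+RB_1v$, where
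$$v=b(CR\mathbf w_0-g_1v),\qquad u=-a(g_1u+g_0v).$$
Consequently
\begin{align}\label{block}
\mathbf w=\Big(R-\frac{ab\,g_0}{(1+ag_1)(1+bg_1)}\,RB_0CR\Big)\mathbf w_0.
\end{align}
Fix $\rho>0$ and take $s=\rho+ik_j^2$ with $k_j=(j+\frac14)\pi$. Then
$$k=k_j-\frac{i\rho}{2k_j}+O(k_j^{-3}),\qquad \cot k=1+\frac{i\rho}{k_j}+O(k_j^{-2}).$$
So $g_1(s)\to\rho/2$, while $|g_0(s)|\sim k_j/\sqrt2$. By (\ref{norms}), the rank one operator $RB_0CR$ has norm tending to $1/2$. Since $\|R\|\le1/\rho$, the operator in (\ref{block}) is unbounded on every line $\re s=\rho>0$. This is impossible for a block of the resolvent of a generator.

Only the beam-to-beam block was used, so changing the norm of the observer does not help. By Example \ref{second}, the controller (\ref{K3}) with the same gains $a,b$ stabilizes (\ref{b1}) exponentially.
\end{example}

\begin{example}\rm
Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, and let $\alpha,\beta\in L^\infty(\partial\Omega)$ be real. On $H^1(\Omega)\times L^2(\Omega)$ consider
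\begin{align}\label{wave}
\left\{\begin{array}{ll}
w_{tt}=\Delta w-w & \mbox{in }\Omega,\\
\partial_{\mathbf n}w=\alpha u,\qquad y=\beta w_t\quad & \mbox{on }\partial\Omega,
\end{array}\right.
\end{align}
with $U=Y=L^2(\partial\Omega)$. This is (\ref{so}) with $\gamma_0f=\alpha f|_{\partial\Omega}$ and $\gamma_1f=\beta f|_{\partial\Omega}$. For $N\ge2$, neither $B$ nor $C$ is admissible in general \cite{Lasiecka1990}.

Assume that each of the boundary conditions $\partial_{\mathbf n}w=-\alpha^2w_t$ and $\partial_{\mathbf n}w=-\beta^2w_t$ gives exponential decay. In the smooth setting of \cite{Bardos1992}, this holds when each of the sets $\{\alpha\ne0\}$ and $\{\beta\ne0\}$ satisfies the geometric control condition. By Example \ref{second}, the controller (\ref{K3}) with $a=b=1$ stabilizes (\ref{wave}) exponentially in the energy space. By Corollary \ref{reversible}, any decay rate can be achieved with any dead time. No relation between the two sets is needed: they may be disjoint, touch, or overlap.
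\end{example}

\end{document}
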